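# THE PENALTY THRESHOLD FOR GLOBAL CONVERGENCE OF THE PENALIZED FLIP-FLOP ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The penalized flip-flop algorithm (FFP) of Tsiligkaridis and Hero fits a precision matrix $X\otimes Y$, with factors of sizes $p\ge q$, under the penalty $\lambda|X|_1|Y|_1$. We find the order of the largest penalty that guarantees a global minimum. If the input is within a constant factor of a Kronecker product with least eigenvalue $\sigma$, FFP converges linearly to the global minimizer from every start when $\lambda\le c\sigma/(p\sqrt q)$. Our main result shows that this order is optimal for large $q$. Slightly above it, there are well-conditioned, exactly Kronecker covariances on which FFP started at the identity has relative error bounded away from zero, although the error of the global minimizer vanishes. For Gaussian samples and $\lambda\asymp\sqrt{\log(pq)/n}$, the transition occurs at $n\asymp p^2q\log(pq)$. For arbitrary inputs $S\succeq\sigma I$ and $p=q\ge4$, the threshold lies between $\sigma/(p(p-2))$ and $\sigma/(p(p-3))$.

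***Index Terms***— Kronecker product, graphical lasso, spurious local minima, saddle points, geodesic convexity

## 1. INTRODUCTION

Matrix-valued data are often modeled by a covariance of the form
$$\Sigma_0=A\otimes B,$$
where $A$ is $p\times p$ and $B$ is $q\times q$. Tsiligkaridis and Hero [1] estimate $\Theta_0=\Sigma_0^{-1}$ by restricting the graphical lasso [2] to Kronecker products, and they optimize the two factors alternately. They state that this algorithm, FFP, reaches a local optimum and that there are no saddle points. They expect that no stronger guarantee can be proved, and their consistency theorem assumes that the optimum reached is global.

Neither ingredient has spurious optima by itself. The graphical lasso is convex. The unpenalized Kronecker negative log-likelihood is geodesically convex [3], which leads to near-optimal error bounds and linear convergence of the flip-flop algorithm [4].

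Most other work on sparse factors uses a sum of two penalties. For that objective, error rates have been given for finitely many alternating steps [5], for starts near the truth [6], and for a suitably chosen local minimizer [7]. These results do not decide when the iteration finds the global minimum, and we know of no earlier threshold for this property.

The first contribution of this paper is a family of examples showing that global convergence fails above the order $1/(p\sqrt q)$. The failure occurs for a correctly specified, well-conditioned model, even with infinitely many samples, and it makes FFP inconsistent. The second is a matching convergence theorem. The third is an asymptotically exact threshold for $p=q$ when the input is only bounded below. The examples have saddle points, so parts 2 and 3 of [1, Theorem 1] do not hold without a further assumption.

All results concern the product penalty of [1], positive definite inputs, and exactly solved subproblems.

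## 2. NOTATION

Throughout, $p\ge q$ and $\lambda>0$. The spectral norm is $\|\cdot\|$. For a square matrix $M$, let $\tau(M)$, $\ell(M)$ and $\|M\|_*$ be its trace, entrywise $\ell_1$ norm and nuclear norm, each **divided by the dimension**. Put $\|M\|_\tau=\tau(M^TM)^{1/2}$. Then
$$\ell(M)\le\|M\|_F,\qquad \|M\|_*\le\|M\|_\tau,\qquad |\tau(MM')|\le\|M\|\,\|M'\|_*.$$

Let $\partial(X)$ be the set of symmetric $U$ with entries in $[-1,1]$ and $\tau(UX)=\ell(X)$. In dimension $p$, such a matrix satisfies $\|U\|\le p$ and $\|U\|_\tau\le\sqrt p$.

For a symmetric $pq\times pq$ matrix $M$, define symmetric matrices $M_X$ and $M^Y$ by
$$\tau(M(X\otimes Y))=\tau(M_XY)=\tau(M^YX).$$
Let $\mathcal K=\{X\otimes Y:X,Y\succ0\}$ and $\operatorname{err}(\Theta)=\|\Theta-\Theta_0\|_F/\|\Theta_0\|_F$.

With $h(\mu)=\mu-1-\log\mu$, Stein's loss is
$$D_W(X)=\tau\,h(W^{1/2}XW^{1/2})=\tau(WX)-\tau\log W-\tau\log X-1.$$
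We have $\mu\le2+2h(\mu)$. Also $h(\mu)\ge(\mu-1)^2/(2\max(1,\mu))$, so $|\mu-1|\le\sqrt{2h(\mu)}+2h(\mu)$. Hence, in dimension at most $p$ and with $D=D_W(X)$,
$$\|W^{1/2}XW^{1/2}-I\|_*\le\sqrt{2D}+2D,\qquad \|W^{1/2}XW^{1/2}-I\|_\tau\le\sqrt{2D}+2\sqrt p\,D.\tag{1}$$

## 3. GRAPHICAL LASSO FRAMEWORK

For an input $S\succ0$, the objective of [1], divided by $pq$, is
$$J(X,Y)=\tau(S(X\otimes Y))-\tau\log X-\tau\log Y+\lambda\ell(X)\ell(Y).$$
It depends only on $\Theta=X\otimes Y$ and has compact sublevel sets in $\mathcal K$. Given $X^{(0)}\succ0$, FFP computes
$$Y^{(j)}=\arg\min_Y J(X^{(j-1)},Y),\qquad X^{(j)}=\arg\min_X J(X,Y^{(j)}),$$
and sets $\Theta^{(j)}=X^{(j)}\otimes Y^{(j)}$. The subproblems are strictly convex, with optimality conditions
$$Y^{-1}=S_X+\lambda\ell(X)V,\qquad X^{-1}=S^Y+\lambda\ell(Y)U,\tag{2}$$
where $V\in\partial(Y)$ and $U\in\partial(X)$.

A *fixed point* satisfies both conditions. Every local minimizer is a fixed point. A *saddle point* is a fixed point that is not a local minimizer. It cannot be a local maximizer, since it is a strict minimum in each block.

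**Lemma 1.**

1. *If $Y$ minimizes $J(X,\cdot)$, then $\ell(Y)\le\tau(S_XY)\,\ell((S_X)^{-1})$. The symmetric statement holds for the other block.*
2. *If $J$ has two local minimizers with different values, then it has a saddle point.*

*Proof.* (1) Put $Y'=\tau(S_XY)(S_X)^{-1}$. Then $\tau(S_XY')=\tau(S_XY)$, and $\det Y'\ge\det Y$ by the AM–GM inequality. Optimality of $Y$ forces $\ell(Y)\le\ell(Y')$.

(2) We use the classical mountain-pass argument. One FFP sweep defines a continuous map $\Psi:\mathcal K\to\mathcal K$ that strictly decreases $J$ except at fixed points.

Let $c^*$ be the infimum of $\max_{\mathcal C}J$ over compact connected sets $\mathcal C$ containing both minimizers. It is attained: intersect, over $c>c^*$, the nested compact components of $\{J\le c\}$ that contain them.

For an optimal $\mathcal C$, the set $\Psi(\mathcal C)$ is also optimal, and its points at level $c^*$ are fixed points. If they were all local minimizers, they would form a nonempty open and closed subset of $\Psi(\mathcal C)$. This subset omits the lower minimizer, contradicting connectedness. □

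## 4. DUAL FORMULATION

We combine the dual description of the $\ell_1$ norm, as in [2], with the geodesics used in [3, 4]. For $\Theta=X\otimes Y$ and $\Theta'\in\mathcal K$, write
$$H=\log(\Theta^{-1/2}\Theta'\Theta^{-1/2})=H_1\otimes I+I\otimes H_2,\qquad\tau(H_2)=0.$$
Then $\|H\|_\tau^2=\|H_1\|_\tau^2+\|H_2\|_\tau^2$. Put $X(t)=X^{1/2}e^{tH_1}X^{1/2}$, $Y(t)=Y^{1/2}e^{tH_2}Y^{1/2}$ and $\Theta(t)=X(t)\otimes Y(t)$.

**Lemma 2.** *Let $U\in\partial(X)$, $V\in\partial(Y)$, $W=S+\lambda U\otimes V$, and $\varphi(t)=\tau(W\Theta(t))-\tau\log\Theta(t)$. Then $\varphi(0)=J(\Theta)$, $\varphi(1)\le J(\Theta')$, and*
$$\varphi'(0)=\tau(R_1X'(0))+\tau(R_2Y'(0)),\qquad \varphi''(t)=\tau(W\Theta^{1/2}H^2e^{tH}\Theta^{1/2}),$$
*where $R_1=S^Y+\lambda\ell(Y)U-X^{-1}$ and $R_2=S_X+\lambda\ell(X)V-Y^{-1}$.*

*Proof.* The first two claims hold because $U\otimes V\in\partial(\Theta)$. The others follow by differentiation, since $\tau\log\Theta(t)$ is affine in $t$. □

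## 5. CONVERGENCE ANALYSIS

We first prove the guarantee that the examples will match. It needs no sparsity assumption.

**Theorem 1.** *For each $\kappa\ge1$ there are $c_\kappa,C_\kappa>0$ and $\gamma_\kappa\in(0,1)$ with the following property. Suppose that $\Sigma\preceq S\preceq\kappa\Sigma$ for some $\Sigma\in\mathcal K$ with least eigenvalue $\sigma$, and that $\rho:=\lambda p\sqrt q/\sigma\le c_\kappa$. Then:*

1. *There is exactly one fixed point $\hat\Theta\in\mathcal K$, and it is the global minimizer.*
2. *For every start and every $j\ge2$,*
$$J(\Theta^{(j)})-J(\hat\Theta)+\|\log(\hat\Theta^{-1/2}\Theta^{(j)}\hat\Theta^{-1/2})\|_\tau^2\le C_\kappa\gamma_\kappa^j.$$
3. $\|\Sigma^{1/2}\hat\Theta\Sigma^{1/2}-I\|\le C_\kappa(\kappa-1+\rho)$.

*Proof.* Constants in this proof depend only on $\kappa$. Rescale so that $\sigma=1$ and $\Sigma=A\otimes B$ with $A,B\succeq I$. Change variables to $A^{1/2}XA^{1/2}$ and $B^{1/2}YB^{1/2}$. The penalties become norms that are still bounded by $\|\cdot\|_F$, and the norm bounds on subgradients and Lemmas 1 and 2 remain valid. We use nothing else about $\ell$, so we may assume $I\preceq S\preceq\kappa I$.

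*Localization.* We have $\tau(X)I\preceq S_X\preceq\kappa\tau(X)I$, and similarly for $S^Y$. By Lemma 1, every updated factor satisfies $\ell(Y)\le\kappa\sqrt q\,\tau(Y)$ or $\ell(X)\le\kappa\sqrt p\,\tau(X)$, respectively. By (2) and $q\sqrt p\le p\sqrt q$, the update that follows it satisfies, respectively,
$$(1-\kappa\rho)I\preceq\frac{X^{-1}}{\tau(Y)}\preceq\kappa(1+\rho)I\quad\text{or}\quad(1-\kappa\rho)I\preceq\frac{Y^{-1}}{\tau(X)}\preceq\kappa(1+\rho)I.\tag{3}$$

Take $\kappa\rho\le1/2$. From the third block update on, both factors have condition number at most $4\kappa$, and $\tau(X)\tau(Y)\in[1/(2\kappa),2]$. These iterates and all fixed points therefore lie in
$$\mathcal R=\{\Theta\in\mathcal K:(32\kappa^3)^{-1}I\preceq\Theta\preceq32\kappa^3I\}.$$

*Convexity.* Let $\Theta,\Theta'\in\mathcal R$, and choose the factors of $\Theta$ with $\tau(Y)=1$. Then $X^{\pm1}$, $Y^{\pm1}$, $H_1$ and $H_2$ have bounded spectral norm. The contribution of $S$ to $\varphi''$ is at least $c\|H\|_\tau^2$ on $[0,1]$.

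The remaining contribution is $\lambda(uv)''$, where $u=\tau(UX(t))$ and $v=\tau(VY(t))$. We have
$$|u|\le C\sqrt p,\qquad|u'|\le C\sqrt p\,\|H_1\|_\tau,\qquad|u''|\le Cp\,\|H_1\|_\tau^2,$$
and the same bounds hold for $v$ with $q$ and $H_2$. Thus $\lambda|(uv)''|\le C\rho\|H\|_\tau^2$. For small $c_\kappa$, Lemma 2 gives
$$J(\Theta')\ge J(\Theta)-C(\|R_1\|_\tau+\|R_2\|_\tau)\|H\|_\tau+c\|H\|_\tau^2.\tag{4}$$

At a fixed point we can take $R_1=R_2=0$. A global minimizer exists and is a fixed point, so part 1 follows. Both relations in (3) hold at $\hat\Theta$, which gives part 3.

*Rate.* For $j\ge2$, rescale so that $\tau(Y^{(j)})=1$, and put $M=X^{(j)}-X^{(j-1)}$. At $\Theta^{(j)}$, the subgradients from the last two updates give
$$R_1=0,\qquad R_2=S_M+\lambda\big(\ell(X^{(j)})-\ell(X^{(j-1)})\big)V.$$
Hence $\|R_2\|_\tau\le(\kappa+\rho)\|M\|_\tau$. By (4), the gap $\delta_j=J(\Theta^{(j)})-J(\hat\Theta)$ is at most $C\|M\|_\tau^2$. In particular, $\delta_2\le C$.

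The $X$-subproblem is strongly convex on the bounded segment between the two iterates, so $\delta_{j-1}-\delta_j\ge c\|M\|_\tau^2$. Therefore $\delta_j$ decays geometrically. Applying (4) at $\hat\Theta$ bounds the distance. □

## 6. COUNTEREXAMPLES

Consider a sequence of problems with integers $d\mid p$ and $r\mid q$ such that
$$r\le d,\qquad\rho:=\lambda d\sqrt r\to\infty,\qquad\rho^4/r\to0.\tag{5}$$
Asymptotic notation refers to this sequence. The choice $d=p$, $r=q$ matches Theorem 1. Smaller values give sparse examples at larger penalties.

**Theorem 2.** *Assume (5). There are covariances $\Sigma_0=X_0^{-1}\otimes Y_0^{-1}$ with spectrum in $[1/2,2]$, where $X_0$ and $Y_0$ have at most $d$ and $r$ nonzero entries per row, with the following property. Suppose that $E=S-\Sigma_0$ satisfies*
$$\|E\|=o(1),\qquad\|E_{X_0}\|+\|E^{Y_0}\|+\|E_I\|_F\le d^{-1/2}.\tag{6}$$
*Then, sufficiently far along the sequence:*

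1. *FFP started at $X^{(0)}=I$ has $\operatorname{err}(\Theta^{(j)})\ge c$ for every $j\ge1$, where $c>0$ is absolute. Moreover, $\lim_jJ(\Theta^{(j)})>\min J$.*
2. *$J$ has a saddle point and a local minimizer that is not global.*
3. *If $d=p$ or $E=0$, every global minimizer has $\operatorname{err}=o(1)$.*

The idea is to build a first factor whose graphical lasso solution changes abruptly. As its penalty crosses a critical value, the solution acquires eigenvalues of order $\sqrt d$ and loses a third of its $\ell_1$ norm. This lowers the penalty on the second factor, whose norm grows. That growth keeps the first penalty above its critical value.

### 6.1. Construction

We use one fact about graphs [8, Theorem A]. For large $s$ and every even degree between $\sqrt s$ and $s/2$, some regular graph on $s$ vertices has all nontrivial adjacency eigenvalues $O(\sqrt s)$.

Take such a graph on $d$ vertices with degree $k-1=2\lfloor d/8\rfloor$, and add $I$ to its adjacency matrix. Let $G$ be the block diagonal matrix with $p/d$ copies of the result. Define
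$$P=I_{p/d}\otimes\mathbf 1\mathbf 1^T/d,\qquad N=G-kP,\qquad m=d-2k\sim d/2.$$
Then $P$ is a projection, $\tau(P)=1/d$ and $NP=0$.

Take also such a graph on $r$ vertices with degree $2\lfloor r/4\rfloor$ and adjacency matrix $G'$. Put $V=I_{q/r}\otimes(2G'+2I-\mathbf 1\mathbf 1^T)$. Its blocks are sign matrices with unit diagonal, so $\tau(V)=1$ and $\tau(V^2)=r$. For an absolute constant $K$,
$$\|N\|\le K\sqrt d,\qquad\|V\|\le K\sqrt r.$$

Set
$$\beta=\frac1{4K\sqrt d},\quad L=\beta k,\quad\Delta=\frac{Lm}d,\quad\eta=\lambda\Delta\sqrt r,\quad\psi=\frac1\lambda\Big(\frac1m+\frac{9\eta^2}{4\Delta}\Big).$$
Then $\Delta\sim L/2\asymp\sqrt d$ and $\eta\asymp\rho/\sqrt d$. By (5),
$$\eta^2=o(d^{-1/2}),\qquad d^{-1/2}=o(\eta),\qquad\eta=o(1/\rho),\qquad\psi\asymp\sqrt r/\rho\to\infty.$$

Define
$$X_\theta=I+\beta N+\theta LP\quad(0\le\theta\le1),\qquad Y_0=I+\frac{\psi-1}rV.$$
The true factors are $A=X_0^{-1}$ and $B=Y_0^{-1}$. Since $\|X_0-I\|\le1/4$ and $\|Y_0-I\|=O(1/\rho)$, the spectral condition eventually holds. Also $\ell(Y_0)=\tau(VY_0)=\psi$.

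The matrix $U=2G-dP=2N-mP$ has entries $\pm1$ within blocks. Since $X_\theta=I+\beta(G-(1-\theta)kP)$, we have $U\in\partial(X_\theta)$ for all $\theta$. Therefore
$$\ell(X_\theta)=1+L+(1-\theta)\Delta.$$

Introduce the coordinates
$$x=x(X)=\frac{\ell(X)}\Delta,\qquad y=y(Y)=\frac{\psi-\ell(Y)}{\eta\sqrt r}.$$
Then $x(X_\theta)=3-\theta+o(1)$, and the choice of $\psi$ gives the exact identity
$$\lambda\ell(X)\ell(Y)=\ell(X)/m+\eta^2x(9/4-y).\tag{7}$$

### 6.2. The Two Subproblems

Call $X$ *normalized* if $\tau(AX)=1$, and $Y$ normalized if $\tau(BY)=1$. A bar denotes the normalized multiple. Normalization does not increase $D_A$ or $D_B$.

Put $a=\|X-X_0\|_*$ and $b=\|Y-Y_0\|_*$. For normalized factors these are bounded, so (1) gives
$$a^2=O(D_A(X)),\qquad b^2=O(D_B(Y)).\tag{8}$$

Define $\Gamma(X)=D_A(X)+\ell(X)/m-c_1$, with $c_1$ chosen so that $\Gamma(X_1)=0$.

**Lemma 3.** *We have $c_1=O(d^{-1/2})$ and $\Gamma(\bar X_\theta)\le d^{-1}\log(1/\theta)$ for $\theta\in(0,1]$. For every normalized $X$:*

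1. $\Gamma(X)\ge D_A(X)+(L/d)(x-x(X_0))$.
2. $x\ge x(X_1)-O(a)$.
3. $\Gamma(X)\ge-O(1/d)$.
4. $a^2=O(|\Gamma(X)|+1/d)$.

*Proof.* Since $AX_\theta=I+\theta LP$,
$$D_A(X_\theta)+\frac{\ell(X_\theta)}m=\frac{\ell(X_0)}m-\frac{\log(1+\theta L)}d.$$
Thus $0\le c_1\le\ell(X_0)/m$, which gives the bound on $c_1$ and part 1. The identity also gives $\Gamma(X_\theta)\le d^{-1}\log(1/\theta)$. Normalization divides $X_\theta$ by $1+\theta L/d\ge1$, so it does not increase $\Gamma$.

The matrix $U'=dN/(d-k)$ equals $1$ on the support of $G$ and has its other entries in $[-1,0]$. Hence $U'\in\partial(X_1)$. As $U'P=0$,
$$\ell(X)\ge\tau(U'X)=\ell(X_1)+\tau(U'(X-X_0))\ge\ell(X_1)-O(\sqrt d\,a).$$
This is part 2.

Next let $Z=(LU+U')/(1+L)\in\partial(X_1)$ and $W=A+Z/m$. Then $W=X_1^{-1}+\alpha N/m$ for some $\alpha\in[0,2]$. The perturbation has norm $O(d^{-1/2})$ and is supported on $\ker P$. Thus $W\succ0$, $\|WX_1-I\|=O(d^{-1/2})$ and $D_W(X_1)=O(1/d)$. Using $\ell(X)\ge\tau(ZX)$, with equality at $X_1$, we obtain
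$$\Gamma(X)\ge D_W(X)-D_W(X_1)=D_W(X)-O(1/d).\tag{9}$$
This proves part 3.

For part 4 we may assume $|\Gamma(X)|\le1$. Put $Q=I-P$. The matrix $W$ commutes with $Q$, and $\|QW^{-1}\|=O(1)$. By (1) and (9),
$$\|Q(X-W^{-1})Q\|_*=O(|\Gamma(X)|^{1/2}+d^{-1/2}).$$
Also $\|QW^{-1}Q-X_0\|_*=O(d^{-1/2})$.

It remains to bound $X-QXQ=PX+QXP$. Each term has rank at most $p/d$, and its singular values are dominated by those of $X$. The inequality $\mu\le2+2h(\mu)$, applied to the largest $p/d$ eigenvalues of $A^{1/2}XA^{1/2}$, gives
$$\|X-QXQ\|_*=O(1/d+D_A(X)).$$
Since $D_A(X)\le\Gamma(X)+c_1$, adding the three bounds proves part 4. □

**Lemma 4.** *Uniformly in $z\in[0,4]$:*

1. *Every $Y\succ0$ satisfies $y\le Kb/\eta$ and $D_B(Y)\ge\eta^2(zy-z^2/2-o(1))$.*
2. *Some normalized $\bar Y_z$ has $y=z+o(1)$ and $D_B(\bar Y_z)\le\eta^2(z^2/2+o(1))$.*

*Proof.* The first bound follows from $\ell(Y)\ge\tau(VY)\ge\psi-K\sqrt r\,b$.

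Put $s=z\eta/\sqrt r$, so that $\|sV\|=O(\eta)$. Nonnegativity of $D_{B+sV}(Y)$ gives
$$D_B(Y)+s\ell(Y)\ge\tau\log(I+sVY_0)=s\psi-(1+o(1))s^2r/2.$$
This is the second bound.

For part 2 let $Y_z=Y_0-sV$. As $s=o(\psi/r)$, its entries have the signs of $Y_0$, so $y(Y_z)=z$. Moreover,
$$D_B(Y_z)=\tau\,h(I-sVB)=(1+o(1))s^2r/2.$$
Normalization multiplies $Y_z$ by $1+O(\eta)$, which changes $y$ by $O(\psi/\sqrt r)=o(1)$. □

### 6.3. Reduction to Two Variables

For normalized $X,Y$, put $\nu=\tau(E(X\otimes Y))$ and $w=\nu+\lambda\ell(X)\ell(Y)$. The best multiple of $X\otimes Y$ is $(1+w)^{-1}X\otimes Y$. Up to an additive constant, its objective value is
$$F(X,Y)=D_A(X)+D_B(Y)+\log(1+w).$$
Each FFP update optimizes the scale, so FFP is alternating minimization of $F$ over normalized factors.

Let $\nu_0=\tau(E(X_0\otimes Y_0))=O(d^{-1/2})$, and define
$$\Phi=\frac{F-c_1-\nu_0}{\eta^2},\qquad g(x)=\frac{9x}4-\frac{x^2}2.$$
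Call a sequence of normalized pairs *tame* if $|\Gamma(X)|+D_B(Y)=O(\eta^2)$ and $y=O(1)$.

**Lemma 5.** *Every sequence of normalized pairs on which $\Phi$ is bounded above is tame. Every tame sequence satisfies $w=o(1)$, $2-o(1)\le x\le3+o(1)$, and*
$$\Phi=\frac{\Gamma(X)+D_B(Y)}{\eta^2}+x\Big(\frac94-y\Big)+o(1)\ \ge\ g(x)-o(1).\tag{10}$$

*Proof.* Expanding about $(X_0,Y_0)$ and using (6),
$$|\nu-\nu_0|\le d^{-1/2}(a+b)+\|E\|ab=o(\eta^2+a^2+b^2).\tag{11}$$
Whenever $w=O(d^{-1/2})$, we have $\log(1+w)=w+o(\eta^2)$. In that case (7), (8), (11) and Lemma 3(4) give
$$\eta^2\Phi=\Gamma+D_B+\eta^2x(9/4-y)+o(\eta^2+|\Gamma|+D_B).\tag{12}$$

Suppose that $\Phi$ is bounded above. Then $F\le O(d^{-1/2})$. Since $\nu=o(1)$, (8) and (11) give
$$\log(1+w)\ge-2|\nu|\ge-O(d^{-1/2})-o(D_A+D_B).$$
It follows that $D_A$, $D_B$, $\nu$ and $w$ are all $O(d^{-1/2})$. In particular, (12) applies.

Now $b=O(d^{-1/4})=o(1/\rho)$, so $\ell(Y)\ge\psi-K\sqrt r\,b=(1-o(1))\psi$. Since $\lambda\ell(X)\ell(Y)=w-\nu=O(d^{-1/2})$ and $\lambda\psi\asymp1/d$, we get $x=O(1)$.

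By Lemma 4(1) and (8), $\eta^2xy\le O(\eta\sqrt{D_B})$. Then (12) and Lemma 3(3) give $|\Gamma|+D_B=O(\eta^2)$. Hence $a,b=O(\eta)$, so $y$ is bounded above, and $x\ge2-o(1)$ by Lemma 3(2). Finally, (12) bounds $y$ below. The sequence is tame.

For any tame sequence, $a,b=O(\eta)$. Parts 1 and 2 of Lemma 3 give the range of $x$, because $\eta^2=o(L/d)$. By (7) and (11), $w=O(d^{-1/2})$, so (12) gives the equality in (10). The inequality follows from Lemma 3(3) and Lemma 4(1) with $z=x$. □

Because Lemma 5 applies to every sequence, its error terms are uniform on $\{\Phi\le5\}$.

### 6.4. Proof of Theorem 2

The function $g$ increases on $[2,9/4]$ and decreases on $[9/4,3]$, with
$$g(2)=\frac{80}{32},\qquad g(9/4)=\frac{81}{32},\qquad g(3)=\frac{72}{32}.$$
For fixed $\theta\in(0,1]$, Lemmas 3–5 give
$$\Phi(\bar X_\theta,\bar Y_{3-\theta})\le g(3-\theta)+o(1).\tag{13}$$
Letting $\theta$ decrease to zero and using (10), we obtain $\min\Phi=g(3)+o(1)$.

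*Part 2.* By (10), every pair with $x=9/4$ has $\Phi\ge g(9/4)-o(1)$. By (13), the minimum of $\Phi$ on $\{x\le9/4\}$ is at most $g(2)+o(1)$. It is therefore attained at a point with $x<9/4$, which yields a local minimizer of $J$. Its value is at least $g(2)-o(1)$, so it is not global. Lemma 1 supplies a saddle point.

*Part 1.* Normalize the factors of all iterates. Comparing $Y^{(1)}$ with $Y_0$ in $F(\bar I,\cdot)$ gives
$$D_B(Y^{(1)})\le O(\|E_I\|+\lambda\sqrt r)\,b=O(d^{-1/2})\,b.$$
By (8), $b=O(d^{-1/2})$. Hence $D_B(Y^{(1)})=o(\eta^2)$ and $y\le o(1)$.

For the reverse bound on $y$, let $T=S_{\bar I}=B+E_{\bar I}$. By (6), $\tau(TY^{(1)})=1+O(d^{-1/2})$ and $\|T^{-1}-Y_0\|_F=O(d^{-1/2})$. Lemma 1 gives $\ell(Y^{(1)})\le\psi(1+O(d^{-1/2}))$. Thus $y(Y^{(1)})=o(1)$.

By (10),
$$\Phi(X^{(1)},Y^{(1)})\le\Phi(\bar X_1,Y^{(1)})=9/2+o(1).$$
Lemma 5 shows that the left side equals $\Gamma(X^{(1)})/\eta^2+9x/4+o(1)$, with $x\ge2-o(1)$. Therefore $x(X^{(1)})=2+o(1)$ and $\Gamma(X^{(1)})=o(\eta^2)$. It follows that
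$$\Phi(X^{(1)},Y^{(2)})\le\Phi(X^{(1)},\bar Y_2)\le g(2)+o(1).$$

By convexity in each block, $J$ never exceeds its starting value along the segment of a block update. No later update can therefore cross $x=9/4$. Then (10) gives $x(X^{(j)})=2+o(1)$ and $\Phi\ge g(2)-o(1)$, uniformly in $j$. In particular, the limiting value is not the minimum.

Finally, $\Theta^{(j)}=(1+o(1))X^{(j)}\otimes Y^{(j)}$ for the normalized factors, so
$$\tau\big((U\otimes B)(\Theta_0-\Theta^{(j)})\big)\ge\ell(X_0)-(1+o(1))\ell(X^{(j)})=(1+o(1))\Delta.$$
We have $\|U\otimes B\|_\tau\sim\sqrt d$, $\Delta\asymp\sqrt d$ and $\|\Theta_0\|_\tau\le2$. The Cauchy–Schwarz inequality gives $\operatorname{err}(\Theta^{(j)})\ge c$.

*Part 3.* By (10), a global minimizer has $x=3+o(1)$. Lemma 3(1) then gives $D_A=o(d^{-1/2})$, and tameness gives $D_B=o(d^{-1/2})$. If $d=p$, (1) yields $\|X-X_0\|_\tau+\|Y-Y_0\|_\tau=o(1)$. Since $w=o(1)$, the claim follows.

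If $E=0$, then $S_X$ and $S^Y$ are multiples of $B$ and $A$. By (2) and uniqueness in each subproblem, both factors of any fixed point consist of identical diagonal blocks. On such pairs, $J$ and $\operatorname{err}$ agree with those of the problem with $p=d$ and $q=r$, which was just treated. □

Consequently there are absolute constants $C,q_0$ such that, for all $p\ge q\ge q_0$, some Kronecker input with spectrum in $[1/2,2]$ has a spurious local minimum at $\lambda=C/(p\sqrt q)$. Otherwise, for each integer $i$, there would be dimensions with $q\ge i^5$ and no example at $\lambda p\sqrt q=i$, contradicting Theorem 2. Thus the condition in Theorem 1 is optimal up to its constant.

### 6.5. Arbitrary Positive Definite Inputs

The constant in Theorem 1 must depend on $\kappa$. Without a bound on $\kappa$, the threshold for $p=q$ falls from order $p^{-3/2}$ to $(1+o(1))p^{-2}$.

**Theorem 3.** *Let $p=q\ge4$ and $\sigma>0$.*

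1. *If $\lambda p(p-2)<\sigma$, every input $S\succeq\sigma I$ has exactly one fixed point, the global minimizer.*
2. *If $\lambda p(p-3)>\sigma$, some input $S\succeq\sigma I$ has a saddle point.*

*Proof.* Take $\sigma=1$.

(1) Subgradients at positive definite matrices have unit diagonal, so their eigenvalues lie in $[2-p,p]$. Thus $W\succ0$ in Lemma 2. At a fixed point, with the subgradients from (2), $\varphi'(0)=0$ and $\varphi''>0$ for every $\Theta'\ne\Theta$.

(2) For small $\alpha,\varepsilon>0$, take
$$X=(I_{p-1}-\mathbf 1\mathbf 1^T/p)\oplus\varepsilon,\qquad U=(2I_{p-1}-\mathbf 1\mathbf 1^T)\oplus1,$$
$$Y=\alpha(\mathbf 1\mathbf 1^T/p+\varepsilon I_p),\qquad V=\mathbf 1\mathbf 1^T.$$
Then $U\in\partial(X)$ and $V\in\partial(Y)$.

Choose a common orthonormal eigenbasis $(\xi_i)$ of $X,U$ with $\xi_1\propto(\mathbf 1,0)$ and $\xi_2=(\mathbf 0,1)$. Choose one, $(\zeta_j)$, of $Y,V$ with $\zeta_3\propto\mathbf 1$. Denote the eigenvalues by $x_i,u_i,y_j,v_j$, and put $w^0_{ij}=x_iy_j(1+\lambda u_iv_j)$. As $\varepsilon\to0$,
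$$w^0_{13}\to-2\delta:=\frac\alpha p\big(1-\lambda p(p-3)\big)<0,\qquad w^0_{i3}\to\alpha(1+2\lambda p)\quad(i\ge3),$$
and all other entries tend to zero. Fix $\alpha$ so that $\delta<1$ and $\alpha(1+2\lambda p)<1$.

Define a matrix $w$ by
$$w_{11}=p,\quad w_{22}=p-\delta,\quad w_{12}=w_{23}=\delta,\quad w_{13}=-\delta,\quad w_{ij}=\frac p{p-2}\ \ (i,j\ge3),$$
with zeros elsewhere. Its row and column averages equal one. For $\pi=(2,1,0,\dots,0)$,
$$\sum_{i,j}w_{ij}(\pi_i-\pi_j)^2=-2\delta<0.$$
Replace $w$ by a convex combination with the all-ones matrix, using a positive weight small enough to keep this sum negative. Then $w_{ij}>w^0_{ij}$ for all $i,j$ once $\varepsilon$ is small. Hence
$$S=\sum_{i,j}\frac{w_{ij}}{x_iy_j}\,\xi_i\xi_i^T\otimes\zeta_j\zeta_j^T-\lambda U\otimes V\succeq I.$$

The row and column averages give (2), so $X\otimes Y$ is a fixed point. Now replace $x_i$ by $x_ie^{t\pi_i}$ and $y_j$ by $y_je^{-t\pi_j}$. For small $|t|$, this preserves all signs and zeros of $X$ and $Y$. Along this curve,
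$$J=\text{const}+p^{-2}\sum_{i,j}w_{ij}e^{t(\pi_i-\pi_j)},$$
which has a strict local maximum at $t=0$. □

## 7. STATISTICAL CONSISTENCY

Let $S$ be the sample covariance of $n$ independent $N(0,\Sigma_0)$ vectors. We use the tuning from the simulations in [1], namely $\lambda=c_0\sqrt{\log(pq)/n}$ with $c_0>0$ fixed. Put $n_*=p^2q\log(pq)$.

**Theorem 4.** *Let $p\ge q\to\infty$, and consider $\Sigma_0\in\mathcal K$ with spectrum in $[1/2,2]$. The following conclusions hold with probability tending to one.*

1. *If $n/n_*\to\infty$, then for any such model FFP converges from every start to the global minimizer, which has $\operatorname{err}=o(1)$.*
2. *If $n/n_*\to0$ and $n\sqrt q/n_*\to\infty$, then for some such model every global minimizer has $\operatorname{err}=o(1)$, but every iterate of FFP started at $I$ has $\operatorname{err}\ge c$.*
3. *If $p,q$ are powers of two, $n/n_*\to0$ and $n/p^2\to\infty$, then conclusions 1 and 2 of Theorem 2 hold for some such model whose precision matrix has $o(pq)$ nonzero entries per row.*

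*Proof.* The sample covariance of $n'\ge s$ centered Gaussian vectors in dimension $s$, with covariance of bounded norm, has expected spectral error $O(\sqrt{s/n'})$ [9, Theorem 4.7.1]. In all three cases $n/p^2\to\infty$, so $\|E\|=o_P(1)$. Part 1 follows from Theorem 1 with $\Sigma=(1-o(1))\Sigma_0$, $\kappa\to1$ and $\rho\to0$. The constants in that proof are uniform for $\kappa\le2$.

We next verify (6). The matrix $S_{X_0}$ is the sample covariance of $np$ independent $N(0,B)$ vectors, and $S^{Y_0}$ is that of $nq$ independent $N(0,A)$ vectors. Their spectral errors are $o_P(p^{-1/2})$. The $(i,j)$ entry of $E_I$ has mean zero and variance
$$\frac{\operatorname{tr}(A^2)(B_{ii}B_{jj}+B_{ij}^2)}{np^2}=O\Big(\frac1{np}\Big).$$
Thus $\|E_I\|_F=o_P(p^{-1/2})$, and (6) holds with probability tending to one.

For part 2, take $d=p$ and $r=q$. Then $\rho^2=c_0^2n_*/n$, so (5) holds.

For part 3, note that $\lambda\to0$ and $\lambda p\sqrt q\to\infty$. Let $d$ run through the powers of two, with $r=\min(d,q)$. Each step multiplies $\lambda d\sqrt r$ by at most $2^{3/2}$. Stop when this quantity first exceeds $\omega$, where $\omega\to\infty$. Then $r\ge\min(q,\lambda^{-2/3})\to\infty$. If $\omega$ grows slowly enough, (5) holds and $d=o(p)$. Theorem 2 applies. □

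## 8. CONCLUSION

For inputs comparable to a Kronecker product and large $q$, the worst-case penalty threshold for global convergence of FFP has order $\sigma/(p\sqrt q)$. Below it, the global optimality assumed in [1] is automatic. Above it, FFP can be inconsistent even when the estimator it is meant to compute is consistent.

The row sparsity in our examples grows as $\lambda\to0$. We have not determined the threshold for graphs of bounded degree, for singular inputs, or for additive penalties.
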